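\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\pump}{\mathord{\triangleright}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
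\DeclareMathOperator{\Ber}{Ber}

\title{Exact Realization and Uncomputability of the $\ell_1$-Sum of
$\phi$-Mixing Coefficients for Finite Block Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao showed that the sum $\Phi$ of the $\phi$-mixing coefficients of a
stationary ergodic process can be consistently estimated from one trajectory.
We ask what $\Phi$ can be when the process is a known finite rule applied to a
sliding window of independent die rolls and coin tosses.  We prove that every
finite nonincreasing list of lower semicomputable functions of the coin biases,
bounded away from $0$ and $1$, is exactly the list of nonzero $\phi$-mixing
coefficients of such a rule.  For a fair die, the values of $\Phi$ are
precisely the nonnegative lower semicomputable reals, and $\Phi$ can be
uncomputable for a $1$-dependent process on twelve symbols.  For one fixed rule
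with two coins, every lower semicontinuous function with values in $[1/4,3/4]$
is a section of $\Phi$, and no estimator has a convergence rate in this
two-parameter model.  In contrast, the $\alpha$-, $\beta$- and $\rho$-mixing
coefficients of every finite hidden Markov process admit an effective
finite-window approximation.  The same bound shows that the obstruction for
$\phi$ lies entirely in rare conditioning events.
\end{abstract}

\section{Introduction}

Let $\Phi=\sum_{m\geq1}\phi(m)$ be the sum of the $\phi$-mixing coefficients of
a stationary ergodic process.  Khaleghi and Lugosi~\cite{KL} estimated the
corresponding sums of $\alpha$- and $\beta$-mixing coefficients from one sample
path.  They noted that rare conditioning events stand in the way of doing the
same for $\Phi$.  Yao~\cite{Yao} obtained a strongly consistent estimator of
$\Phi$ by discarding the conditioning events whose frequency falls below a
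vanishing cutoff.  Its consistency rests on a nearly optimal pair of cylinder
events, a \emph{witness}, whose length and probability are not quantified.

This suggests a question that we have not seen asked.  Suppose that the law is
known and very simple, namely
\[
  X_t=f(U_{t-k},\ldots,U_t),
\]
where $f$ is a finite table and the $U_t$ are independent rolls of a fair die.
Can one bound how rare a witness has to be, and so compute $\Phi$?  Which
numbers occur as $\Phi$?  And how regularly does $\Phi$ depend on the
parameters when biased coins are tossed along with the die?

Exhausting the witnesses approximates each $\phi(m)$ from below by an
algorithm.  Theorem~\ref{thm:main} shows that, away from the values $0$ and
$1$, this property and monotonicity in $m$ are the only constraints, jointly
over all lags and all parameter values.  In particular
\[
  \{\Phi:\ X\text{ is a block factor of a fair die}\}
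  =\{x\in[0,\infty):\ x\text{ is lower semicomputable}\}.
\]
For a suitable table, Yao's estimator therefore converges almost surely to a
number that encodes the halting problem.  The theorem also has a consequence
in which algorithms play no part.  There is a two-parameter family of
$1$-dependent processes, with word probabilities polynomial in the parameters,
on which $\Phi$ cannot be estimated at any prescribed rate.  The sums
considered by Khaleghi and Lugosi behave in the opposite way: for block factors
they are computable from the table and estimable at a fixed rate.

\paragraph{Central mechanism.}
The process usually emits a blank letter.  Conditioning on a long run of other
letters makes the posterior of a hidden state follow a weighted automaton,
which checks the transcript of a computation.  A final letter transfers the
result to the posterior of a hidden bit that is displayed $m$ steps later.
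The main difficulty is to obtain the coefficient \emph{exactly}, although the
past also carries other information and may contain several witnesses.  We
arrange that information about the hidden state can only accumulate slowly.
At any moment at most one undisplayed bit is then strongly predictable, and in
its presence the remaining information contributes nothing to the total
variation distance.

\paragraph{Relation to prior constructions.}
Checking counter values with exponential weights is an idea of
Freivalds~\cite{Freivalds}.  Condon and Lipton~\cite{CL} used it to show that
the maximal acceptance probability of a probabilistic automaton cannot be
approximated; see Rote~\cite{Rote} for an exposition.  Lemma~\ref{lem:verifier}
is a version of their test.  Normalizing matrices by an additional state is a
familiar device; compare Turakainen~\cite{Turakainen}.  The description of a set
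of values by semicomputability follows the example of Hochman and
Meyerovitch~\cite{HM}.  The main new ingredient is the finitely dependent
stationary process of Sections~\ref{sec:construction}--\ref{sec:lower}, whose
coefficients can be evaluated exactly at every lag and for every parameter.

\section{Definitions and main theorem}

All processes $X=(X_t)_{t\in\Z}$ are stationary and take values in a finite
alphabet $\cX$.  We write $X_a^b=(X_t)_{a\leq t\leq b}$,
$\cF_a^b=\sigma(X_a^b)$ and $\Z_+=\{0,1,\ldots\}$.  The total variation distance
is $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$.  For $\sigma$-fields $\cA$ and $\cB$,
with suprema over $A\in\cA$ and $B\in\cB$, put
\[
  \alpha(\cA,\cB)=\sup\abs{\Pp(A\cap B)-\Pp(A)\Pp(B)},\qquad
  \phi(\cA,\cB)=\sup_{\Pp(A)>0}\abs{\Pp(B\mid A)-\Pp(B)}.
\]
Let $\beta(\cA,\cB)$ be the total variation distance between the joint law and
the product of the marginals, and let $\rho(\cA,\cB)$ be the maximal
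correlation; see Bradley~\cite{Bradley}.  For
$\chi\in\{\alpha,\beta,\rho,\phi\}$ and $m,n\geq1$, set
\[
  \chi(m)=\chi(\cF_{-\infty}^0,\cF_m^\infty),\qquad
  \chi_n(m)=\chi(\cF_{-n+1}^0,\cF_m^{m+n-1}),\qquad
  \Phi=\sum_{m\geq1}\phi(m).
\]
This $\Phi$ is the target in~\cite{Yao}, by Appendix~A of that paper.
Approximation by cylinder events gives
\begin{equation}\label{eq:exhaust}
  \phi_n(m)\uparrow\phi(m)\qquad(n\to\infty);
\end{equation}
see \cite[Proposition~4.3]{Yao}.  We write $\phi^{(q)}(m)$ for the supremum
defining $\phi(m)$ restricted to events with $\Pp(A)\geq q$.

A \emph{rule of range $k\geq1$ with $p\geq0$ coins} is a map
\[
  f:\bigl(\{1,\ldots,N\}\times\{0,1\}^p\bigr)^{k+1}\to\cX .
\]
Given $\theta\in(0,1)^p$, let the $U_t$ be i.i.d., each consisting of a fair
$N$-sided die roll and $p$ coin tosses with laws
$\Ber(\theta_1),\ldots,\Ber(\theta_p)$, all independent.  The process
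$X_t=f(U_{t-k},\ldots,U_t)$ is the associated \emph{block factor}, and we
indicate the parameter by writing $\Pp_\theta$, $\phi(m;\theta)$ and
$\Phi(\theta)$.  It is $k$-dependent, hence ergodic, and $\phi(m;\theta)=0$ for
$m>k$.  When $p=0$ we call it a \emph{fair-die factor}.

A function $g:(0,1)^p\to\R$ is \emph{lower semicomputable} if some algorithm
lists pairs $(Q,r)$, with $Q\subseteq(0,1)^p$ a nonempty open box with rational
corners and $r$ rational, such that
\[
  g(\theta)=\sup\{r:\ (Q,r)\text{ is listed and }\theta\in Q\}.
\]
This is the effective form of lower semicontinuity.  For $p=0$ it says that
the number $g$ is the supremum of a computable sequence of rationals.  A
number is \emph{computable} if an algorithm approximates it to any requested
accuracy.  The sum of $4^{-j}$ over those $j\geq1$ for which the $j$th Turing
machine halts is lower semicomputable but not computable.

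\begin{theorem}[Exact realization]\label{thm:main}
Let $k\geq1$ and $p\geq0$, let $\delta\in(0,1/2)$ be rational, and let
\[
  g_1\geq g_2\geq\cdots\geq g_k
\]
be functions from $(0,1)^p$ to $[\delta,1-\delta]$.  There is a rule of range
$k$ with $p$ coins such that
\[
  \phi(m;\theta)=g_m(\theta)
  \qquad\text{for all }1\leq m\leq k\text{ and all }\theta\in(0,1)^p
\]
if and only if every $g_m$ is lower semicomputable.  The rule can be computed
from $k$, $p$, $\delta$ and the listing algorithms.
\end{theorem}

A \emph{hidden Markov process} with $d$ states is specified by nonnegative
$d\times d$ matrices $M_x$, $x\in\cX$, whose sum $M$ is stochastic, and a
strictly positive probability vector $\pi$ with $\pi M=\pi$.  The hidden state
$S_t$ has law $\pi$.  Given $S_{t-1}=s$ and everything earlier, $(X_t,S_t)$
equals $(x,s')$ with probability $M_x(s,s')$.  The process is \emph{rational}
if all these numbers are rational, and \emph{primitive} if some power of $M$ is
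strictly positive.  A block factor is a primitive hidden Markov process with
state $(U_{t-k+1},\ldots,U_t)$.

\begin{corollary}[The possible values]\label{cor:values}
\leavevmode
\begin{enumerate}
\item[(a)] The sequences $(\phi(m))_{m\geq1}$ of fair-die factors are exactly
the nonincreasing, eventually zero sequences of lower semicomputable numbers in
$[0,1)$.
\item[(b)] The finite values of $\Phi$ on fair-die factors, and also on
rational hidden Markov processes, are exactly the nonnegative lower
semicomputable numbers.
\item[(c)] For each rational $\epsilon\in(0,1)$, no algorithm can decide from
the rule of a fair-die factor whether $\Phi\leq\epsilon$ or
$\Phi\geq1/\epsilon$, given that one of the two holds.
\end{enumerate}
\end{corollary}

\begin{corollary}[A universal two-parameter model]\label{cor:universal}
There is one rule of range $1$ with two coins, of biases $\theta$ and $\xi$,
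with the following properties.
\begin{enumerate}
\item[(a)] For every lower semicontinuous $g:(0,1)\to[1/4,3/4]$ there is a
$\xi$ such that $\Phi(\theta,\xi)=g(\theta)$ for all $\theta\in(0,1)$.
\item[(b)] For every positive sequence $r_n\to0$ there is a $\xi$ such that
all maps $T_n:\cX^n\to\R$, even those chosen with knowledge of $\xi$, satisfy
\[
  \int_0^1\Pp_{\theta,\xi}
  \bigl(\abs{T_n(X_1^n)-\Phi(\theta,\xi)}\leq r_n\bigr)\,d\theta
  \longrightarrow0 .
\]
\end{enumerate}
\end{corollary}

Apply (b) to $\sqrt{r_n}$ and use Fatou's lemma.  For the resulting $\xi$, the
error of any estimator fails to be $O_{\Pp}(r_n)$ at almost every $\theta$.
The next theorem locates the source of these phenomena.

\begin{theorem}[Effective finite windows]\label{thm:windows}
For every hidden Markov process there is a constant $C$ such that, for all
$m,n\geq1$ and $0<q\leq1$,
\[
  0\leq\chi(m)-\chi_n(m)\leq\frac{C}{\sqrt n}
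  \quad(\chi=\alpha,\beta,\rho),
  \qquad
  \phi^{(q)}(m)\leq\phi_n(m)+\frac{C}{\sqrt{qn}} .
\]
For a rational process, $C$, $\alpha(m)$, $\beta(m)$ and $\rho(m)$ can be
computed from the parameters.  If the process is also primitive, so can
$\sum_m\alpha(m)$, $\sum_m\beta(m)$ and $\sum_m\rho(m)$.
\end{theorem}

\begin{remark}[The two truncations]
On a finite alphabet, Yao's estimator limits both the length and the rarity of
the events that it examines.  Once the rarity is limited,
Theorem~\ref{thm:windows} controls the loss from limiting the length.  By
Corollary~\ref{cor:rate}, the loss from limiting the rarity can escape every
computable bound, for a single fixed process.
\end{remark}

\begin{remark}[Alphabet size and $\psi$-mixing]
Appendix~\ref{app} shows that $(2k+4)2^k$ symbols suffice in
Theorem~\ref{thm:main}, hence twelve when $k=1$.  It also shows that the
$\psi$-mixing coefficients of a fair-die factor can be uncomputable.  Among
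$\alpha,\beta,\rho,\phi,\psi$, exactly the first three are therefore always
computable for rational hidden Markov processes.
\end{remark}

\paragraph{Related work and exact scope.}
Kesten and O'Brien~\cite{KO} constructed stationary processes with essentially
arbitrary mixing rates; see also \cite[Chapter~26]{Bradley}.  Those
constructions do not require the law to have a finite description, which is the
constraint studied here.  For a pair of finite-valued random variables, Ahsen
and Vidyasagar~\cite{AV} gave a formula for $\phi$ and showed that computing
$\alpha$ is NP-hard.  For the past and future of a block factor, our results
reverse this order of difficulty.

The closest computability results compare two hidden Markov models.  Their
total variation distance can be approximated~\cite{CK}, although its strict
comparison with a threshold is undecidable~\cite{Kiefer}.  Chistikov, Kiefer,
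Murawski and Purser~\cite[Theorem~4.2]{CKMP} proved that the supremum of their
likelihood ratio cannot be approximated.  Elkouss and
P\'erez-Garc\'ia~\cite{EP} proved a similar statement for the capacity of
finite-state channels.  These negative results exclude an algorithm that works
for all models.  They do not determine the attainable values or their
dependence on parameters, and they impose no finite range of dependence.

On the statistical side, arbitrarily slow convergence is known for functionals
of distributions on infinite alphabets~\cite{AK}.  Judd and Esposito~\cite{JE}
give sample-complexity lower bounds for the average mixing time of Markov
chains.  In Corollary~\ref{cor:universal} the alphabet, the range of dependence
and the dimension of the model are all fixed.

Theorem~\ref{thm:main} does not describe coefficients that vanish at some
parameters or approach $0$ or $1$ at the boundary of the cube.  For general
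rational hidden Markov processes we determine the finite values of $\Phi$, but
not the possible infinite sequences $(\phi(m))$.

\section{Finite-window approximation for hidden Markov processes}
\label{sec:windows}

We prove Theorem~\ref{thm:windows} first.  For a word $w$, let $M_w$ be the
product of the matrices of its letters, and let $\1$ be the all-ones column.
Put
\[
  V_j=\operatorname{span}\{M_w\1:|w|=j\},\qquad V=\bigcup_{j\geq0}V_j .
\]
Since $M_w\1=\sum_xM_{wx}\1$, we have $V_j\subseteq V_{j+1}=\sum_xM_xV_j$.  The
chain is constant as soon as two consecutive terms agree, so $V=V_d$.  Choose a
basis of $V$ among the vectors $M_w\1$ with $|w|=d$.  A left inverse of the
basis matrix gives a constant $C_0$ such that the coordinates of every $h\in V$
in this basis are at most $C_0\|h\|_\infty$ in absolute value.

Let the row vectors $\mu$ and $\mu_n$ be the conditional laws of $S_0$ given
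$\cF_{-\infty}^0$ and $\cF_{-n+1}^0$, respectively.  The entropy estimate in
the next proof is classical in spirit; compare Birch~\cite{Birch}.

\begin{lemma}[Convergence of the observable part of the filter]
\label{lem:filter}
For every $n\geq1$,
\[
  \E\Bigl[\,\sup_{h\in V,\ \|h\|_\infty\leq1}\abs{(\mu-\mu_n)h}^2\Bigr]
  \leq\frac{2C_0^2\,d\log d}{n}.
\]
\end{lemma}

\begin{proof}
For such $h$ we have $|(\mu-\mu_n)h|\leq C_0\Delta$, where
$\Delta=\sum_{|w|=d}|(\mu-\mu_n)M_w\1|$.  This is the $\ell_1$-distance between
the conditional laws of $X_1^d$ given $\cF_{-\infty}^0$ and given
$\cF_{-n+1}^0$.  The conditional entropies $H_j=H(X_1\mid X_{-j+1}^0)$, in
natural units, decrease to $H_\infty=H(X_1\mid X_{-\infty}^0)$.  By Pinsker's
inequality and the chain rule,
\[
  \E\Delta^2\leq2\sum_{i=0}^{d-1}(H_{n+i}-H_\infty)\leq2d\,(H_n-H_\infty).
\]
The past and the future are conditionally independent given $S_0$, so
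\[
  n(H_n-H_\infty)\leq\sum_{j=0}^{n-1}(H_j-H_\infty)
  =I(X_1^n;X_{-\infty}^0)\leq H(S_0)\leq\log d. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:windows}]
Write $Y=X_{-\infty}^0$ and $Y'=X_m^\infty$, and put
$h(s)=\Pp(S_0=s\mid Y')/\pi(s)$.  Then $\|h\|_\infty\leq1/\min\pi$.  Moreover
$h\in V$ almost surely.  Indeed, conditioning on $X_m^{m+j-1}=w$ in place of
$Y'$ gives a multiple of $M^{m-1}M_w\1\in V$, and these vectors converge to $h$
by the martingale convergence theorem.

By conditional independence given $S_0$, the law of $(Y,Y')$ has density
$D=\mu(Y)h(Y')$ with respect to the product of its marginals.  On this product
space, let $\E_-$ be the conditional expectation that reduces $Y$ to
$X_{-n+1}^0$, and let $\E_+$ be the one that reduces $Y'$ to $X_m^{m+n-1}$.
Then $\E_-D=\mu_nh$, and Lemma~\ref{lem:filter} gives
$\|D-\E_-D\|_2\leq C_1/\sqrt n$ with $C_1$ independent of $m$.  The reversed
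process is hidden Markov with matrices
$\widetilde M_x(s',s)=\pi(s)M_x(s,s')/\pi(s')$, so likewise
$\|D-\E_+D\|_2\leq C_2/\sqrt n$.  The density for the two finite windows is
$D_n=\E_-\E_+D$.  Since $\E_-$ is a contraction,
\begin{equation}\label{eq:HS}
  \|D-D_n\|_2\leq\frac{C}{\sqrt n},\qquad C=C_1+C_2 .
\end{equation}

The inequalities $\chi_n(m)\leq\chi(m)$ are immediate.  As
$\beta(m)=\frac12\|D-1\|_1$ and $\beta_n(m)=\frac12\|D_n-1\|_1$, the bound for
$\beta$ follows from \eqref{eq:HS}.  Let $F(Y)$ and $G(Y')$ be square
integrable, with conditional expectations $F_n$ and $G_n$ given their
respective windows.  By \eqref{eq:HS} and Cauchy--Schwarz,
\[
  \abs{\Cov(F,G)-\Cov(F_n,G_n)}\leq\frac{C}{\sqrt n}\,\|F\|_2\|G\|_2 .
\]
Taking $F$ and $G$ centered proves the bound for $\rho$.  If $F$ and $G$ are
the indicators of $A$ and $B$, then $F_n$ and $G_n$ take values in $[0,1]$.
Integrating over their level sets gives
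\[
  \abs{\Cov(F_n,G_n)}\leq\min\{\alpha_n(m),\ \phi_n(m)\Pp(A)\}.
\]
This proves the bound for $\alpha$ and, after division by $\Pp(A)\geq q$, the
bound for $\phi^{(q)}$.

For rational parameters, $C$ is obtained by linear algebra, and each
$\chi_n(m)$ can be computed from a finite rational table.  Hence $\alpha(m)$,
$\beta(m)$ and $\rho(m)$ are computable.  Finally,
\[
  D=\sum_{s,s'}\mu(s)\,\frac{M^{m-1}(s,s')}{\pi(s')}\,\Pp(S_{m-1}=s'\mid Y'),
\]
so all three coefficients are at most
$\max_{s,s'}|M^{m-1}(s,s')/\pi(s')-1|$.  A strictly positive power of $M$ gives
an explicit geometric bound on this quantity, which controls the tails of the
sums.
\end{proof}

\begin{corollary}[A fixed rate for the $\alpha$- and $\beta$-sums]
\label{cor:ab-rate}
Let $|\cX|\geq2$ and $\chi\in\{\alpha,\beta\}$.  One estimator of
$\sum_m\chi(m)$ has expected error $O((\log n)^{-1/2})$ for every block factor
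with alphabet $\cX$.  The implied constant depends on the process.
\end{corollary}

\begin{proof}
Put $\ell=\lfloor\log n/(4\log|\cX|)\rfloor$, and add the plug-in estimates of
$\chi_\ell(m)$ over $m\leq\ell$.  A pair of windows has at most $\sqrt n$
values.  The sliding pairs are $(3\ell+k)$-dependent, so the frequency of a
value of probability $P$ has variance $O(\ell P/n)$.  By Cauchy--Schwarz, each
empirical joint law has expected $\ell_1$-error $O(\ell^{1/2}n^{-1/4})$.  Both
coefficients are Lipschitz in the joint law, with an absolute constant.  The
total sampling error is thus $O(\ell^{3/2}n^{-1/4})$.  Once $\ell\geq k$, the
truncation error is at most $kC/\sqrt\ell$.
\end{proof}

\section{Weighted automata with a prescribed maximal ratio}
\label{sec:automata}

A \emph{series} over a finite alphabet $\Sigma$ is a function of words of the
form
\[
  w=x_1\cdots x_n\longmapsto\iota W_wa,\qquad W_w=W_{x_1}\cdots W_{x_n}.
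\]
Here $\iota$ is a row and $a$ is a column of nonnegative rationals.  The
entries of the square matrices $W_x$ are affine functions of $\theta$ with
nonnegative rational coefficients.  The series is \emph{parameter-free} if
these entries do not involve $\theta$.

Direct sums show that nonnegative rational combinations of series are series.
Kronecker products show that the pointwise product of a series and a
parameter-free series is a series.  The indicator of a regular language is a
parameter-free series.  So is the number of occurrences of a letter: give it
the matrix $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and give
the other letters the identity.

\begin{lemma}[A verifier with an exact value]\label{lem:verifier}
Let $E\subseteq\Z_+^\kappa$ be computably enumerable and let $K\geq1$ be
rational.  One can construct an alphabet containing letters
$c_1,\ldots,c_\kappa$ and a parameter-free series $J\geq1$ with the following
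properties, where $z(w)\in\Z_+^\kappa$ counts these letters in $w$.
\begin{enumerate}
\item[(a)] If $z(w)\notin E$, then $J(w)\geq K$.
\item[(b)] Every $z\in E$ equals $z(w)$ for some $w$ with $J(w)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the universality of counter machines~\cite{Minsky}.  Such a machine has
a finite control and finitely many counters with values in $\Z_+$.  A
transition increments a counter, decrements a positive counter, or tests that a
counter is zero.  From an enumeration of $E$ one can construct a machine which,
started with $z$ in its first $\kappa$ counters and zero in the others, halts
if and only if $z\in E$.  We let it empty its counters before halting.

Add an auxiliary counter $\diamond$, and let all counters range over $\Z$.  For
each counter $i$, introduce letters $\mathtt I_i$, $\mathtt D_i$ and
$\mathtt T_i$ for an increment, an unconditional decrement and a zero test.
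Label increments and zero tests by these letters.  Label a decrement of a
positive counter $i$ by the regular expression
\[
  \mathtt D_i\,(\mathtt D_i\mathtt I_\diamond)^*\,\mathtt T_i\,
  (\mathtt I_i\mathtt D_\diamond)^*\,\mathtt T_\diamond .
\]
Suppose that $\diamond$ holds $0$ beforehand.  Both tests in this expression
can be passed if and only if counter $i$ is positive.  When they are passed,
counter $i$ has decreased by one and $\diamond$ again holds $0$.

Let $L$ be the regular language formed by a word of
$(c_1\mathtt I_1)^*\cdots(c_\kappa\mathtt I_\kappa)^*$ followed by a label of a
path from the initial to the halting control state.  For each $i$, the letters
$\mathtt T_i$ cut a word into pieces.  Let $\Delta$ denote the number of
$\mathtt I_i$ minus the number of $\mathtt D_i$ in a piece.  Call the word
\emph{balanced} if $\Delta=0$ for every counter and every piece.  Equivalently,
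when the word is executed from zero counters, every test is passed and all
counters end at zero.  Therefore
\[
  E=\{z(w):\ w\in L\text{ is balanced}\}.
\]

The function
\[
  J_i(w)=\prod_{\text{pieces}}\frac{(2K)^{\Delta}+(2K)^{-\Delta}}2
\]
is a series.  To see this, take $\iota=(\frac12,\frac12)$ and $a=\1$.  Give
$\mathtt I_i$ the matrix $\operatorname{diag}(2K,1/(2K))$, give $\mathtt D_i$
its inverse, give $\mathtt T_i$ the matrix $a\iota$, and give all other letters
the identity.  Each factor equals $1$ if $\Delta=0$ and is at least $K$
otherwise.  Hence $J=(1_L+K1_{L^c})\prod_iJ_i$ has the required properties.
\end{proof}

\begin{proposition}[Prescribing the maximal ratio]\label{prop:ratio}
Let $R:(0,1)^p\to[r_0,r_1]$ be lower semicomputable, where $0<r_0\leq r_1$ are
rational.  One can construct series $\mathsf a$ and $\mathsf b$ such that, for
every $\theta\in(0,1)^p$,
\[
  \mathsf a(w)\leq R(\theta)\,\mathsf b(w)\quad\text{for all }w,
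  \qquad
  \sup_{w:\,\mathsf b(w)>0}\frac{\mathsf a(w)}{\mathsf b(w)}=R(\theta).
\]
\end{proposition}

\begin{proof}
Consider vectors $z=(u,v,(n_i,j_i,n_i',j_i')_{i\leq p})\in\Z_+^{4p+2}$.  Let
$E$ consist of those with $u+v\geq1$ and all $n_i,n_i'\geq1$ for which some
pair $(Q,r)$ listed for $R$, with $Q=\prod_i(s_i,t_i)$, satisfies
\begin{equation}\label{eq:E}
  \frac{r_1u}{u+v}\leq r,\qquad
  s_i\leq2^{-j_i'/n_i'},\qquad 2^{-j_i/n_i}\leq t_i\quad(i\leq p).
\end{equation}
These comparisons are decidable by raising both sides to integer powers, so $E$
is computably enumerable.  Let $J$ be given by Lemma~\ref{lem:verifier} with
$K=r_1/r_0$.  Regard the coordinates of $z=z(w)$ as functions of $w$, and put
\[
  G=\prod_i\theta_i^{n_i'},\qquad
  H=1+K\sum_i\bigl(2^{j_i}\theta_i^{n_i}+2^{-j_i'}\theta_i^{-n_i'}\bigr),
\]
\[
  \mathsf a=r_1\,u\,G,\qquad \mathsf b=(u+v)\,J\,GH .
\]
Up to the constant $K$, each term of $GH$ is a product over the letters of $w$
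of weights from $\{1,2,\frac12,\theta_1,\ldots,\theta_p\}$.  Thus $G$ and $GH$
are series, and so are $\mathsf a$ and $\mathsf b$.

Fix $\theta$.  Suppose first that $z\in E$ and
\begin{equation}\label{eq:claim}
  2^{-j_i'/n_i'}<\theta_i<2^{-j_i/n_i}\qquad(i\leq p).
\end{equation}
Then $\theta$ lies in the box $Q$ of \eqref{eq:E}, and
$\mathsf a/\mathsf b\leq r_1u/(u+v)\leq R(\theta)$.  If $z\in E$ and
\eqref{eq:claim} fails, then $H\geq K$.  If $z\notin E$, then $J\geq K$.  In
both of these cases $\mathsf a\leq(r_1/K)\mathsf b\leq R(\theta)\mathsf b$.

Conversely, take a rational $r'\in(0,R(\theta))$ and write $r'=r_1u/(u+v)$.
Some listed pair $(Q,r)$ has $\theta\in Q$ and $r\geq r'$.  The rational powers
of $2$ are dense in $(0,1)$, so we can complete $(u,v)$ to a vector $z\in E$
satisfying \eqref{eq:claim}.  Multiply all coordinates other than $u$ and $v$
by a large integer.  The vector stays in $E$, and $H$ tends to $1$.  For words
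with these letter counts and $J=1$, the ratio $\mathsf a/\mathsf b$ tends to
$r'$.
\end{proof}

\section{Construction of the process}\label{sec:construction}

Let $g_1\geq\cdots\geq g_k$ be as in Theorem~\ref{thm:main} and lower
semicomputable.  Set
\[
  \gamma=\frac\delta2,\qquad \varepsilon=\frac{\delta}{8k},\qquad
  R_l=\frac{g_l}{1-\gamma-g_l}\quad(1\leq l\leq k).
\]
Each $R_l$ is lower semicomputable, takes values in $[\delta,2/\delta]$, and
satisfies
\begin{equation}\label{eq:Rg}
  (1-\gamma)\frac{R_l}{1+R_l}=g_l .
\end{equation}

Apply Proposition~\ref{prop:ratio} to each $R_l$.  Let $\Sigma$ be the union of
the alphabets, give foreign letters the zero matrix, and form the direct sum of
all the representations.  We obtain one state set $\cS_0$, one row $\iota$,
matrices $W_x$ and columns $a_l,b_l$ such that, for every $\theta\in(0,1)^p$,
\begin{equation}\label{eq:ratio}
  \iota W_wa_l\leq R_l\,\iota W_wb_l\quad(w\in\Sigma^*),
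  \qquad
  \sup_{w:\,\iota W_wb_l>0}\frac{\iota W_wa_l}{\iota W_wb_l}=R_l .
\end{equation}
These relations survive a positive rescaling of $\iota$, a common rescaling of
the $W_x$, and a common rescaling of the $a_l$ and $b_l$.  We may thus assume
that the entries of $\iota$ and of the $a_l$ are at most $1$, and that all
column sums of the $W_x$ are at most $1$ for $\theta\in[0,1]^p$.

Add a state $o$, and put $\cS=\cS_0\cup\{o\}$, $d=|\cS|$ and
$\Lambda=2d/(\gamma\varepsilon)$.  For $s\in\cS_0$ define
\[
  W_x(o,o)=1,\qquad W_x(s,o)=0,\qquad
  W_x(o,s)=1-\sum_{s'\in\cS_0}W_x(s',s),
\]
and set $\iota(o)=a_l(o)=0$ and $b_l(o)=\Lambda$.  The state $o$ cannot be
reached from the support of $\iota$, so \eqref{eq:ratio} still holds.  Every
column of $W_x$ now sums to one.  We also add a \emph{pump} letter $\pump$ with
\[
  W_{\pump}=\mathrm{Id}+\frac\varepsilon d\,\1\iota .
\]

The letters of the process are those of $\Sigma$, the pump, $2k$ \emph{queries}
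$(l,+)$ and $(l,-)$, and a \emph{blank} $\bot$.  For $s,s'\in\cS$ and
$y\in\{0,1\}^k$ define
\begin{equation}\label{eq:kernel}
\begin{aligned}
  e(x\mid s,s',y)&=\lambda W_x(s,s')\qquad(x\in\Sigma\cup\{\pump\}),\\
  e((l,+)\mid s,s',y)&=\lambda\bigl(b_l(s)+a_l(s)y_l/\gamma\bigr),\\
  e((l,-)\mid s,s',y)&=\lambda\bigl(\Lambda-a_l(s)y_l/\gamma\bigr).
\end{aligned}
\end{equation}
These numbers are nonnegative for $\theta\in[0,1]^p$.  The blank receives the
remaining probability.  It does not depend on $y$, because the terms containing
$y_l$ cancel, and we denote it by $W_\bot(s,s')$.  Choose the rational
$\lambda>0$ so small that
\begin{equation}\label{eq:blank}
  \frac1{1+\varepsilon}\leq W_\bot(s,s')\leq1
  \qquad\text{for all }s,s'\text{ and all }\theta\in[0,1]^p .
\end{equation}

Let the states $S_t$ be uniform on $\cS$ and let the \emph{flags}
$F_t^1,\ldots,F_t^k$ have law $\Ber(\gamma)$, all of them independent.  Write
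$F_t$ for the vector of flags at time $t$.  Given all states and flags, draw
the letters $Z_t$ independently from $e(\cdot\mid S_{t-1},S_t,F_t)$.  The
observed process is
\begin{equation}\label{eq:X}
  X_t=\bigl(Z_t,F_{t-1}^1,F_{t-2}^2,\ldots,F_{t-k}^k\bigr).
\end{equation}

\paragraph{Notation guide.}
The flag $F_t^l$ is created at time $t$ and displayed at time $t+l$.  We call
it \emph{pending} if $t\leq0<t+l$.  The query $(l,+)$ at time $t$ carries
information about $F_t^l$.  The query $(l,-)$ serves only to make the blank
uninformative about the flags.

\begin{proposition}[The process is a block factor]\label{prop:factor}
The family of processes \eqref{eq:X} is given by one rule of range $k$ with $p$
coins.
\end{proposition}

\begin{proof}
The kernel $e$ is affine in $\theta$, and it is a rational probability vector
at each corner of $[0,1]^p$.  Its value at $\theta$ is therefore the
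expectation of its value at the random corner selected by the $p$ coins.  One
fair die with suitably many faces supplies $S_t$, $F_t$ and an independent
uniform variable from which the corner kernels can be sampled.  Then $Z_t$ is a
function of $S_{t-1}$ and $U_t$, and $X_t$ is a function of
$(U_{t-k},\ldots,U_t)$.  Neither function involves $\theta$.
\end{proof}

\section{Upper control at every lag}\label{sec:upper}

Fix $\theta\in(0,1)^p$.  For a positive function $v$ on a finite set, write
$\osc v=\log(\max v/\min v)$.  A row vector is \emph{flat} if it is positive
and $\osc v\leq\log2$.  For a flat $v$,
\begin{equation}\label{eq:flat}
  va_l\leq d\max v\leq2d\,v(o)\leq\frac{2d}{\Lambda}\,vb_l
  =\gamma\varepsilon\,vb_l .
\end{equation}

\begin{lemma}[Words without queries]\label{lem:words}
Let $w$ be a word over $\Sigma\cup\{\pump,\bot\}$ and let $v=\1^{\top}W_w$.
Then $v$ is positive,
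\[
  \osc v\leq|w|\varepsilon,
  \qquad\text{and}\qquad
  va_l\leq R_l\,vb_l\quad(1\leq l\leq k).
\]
\end{lemma}

\begin{proof}
Let $v$ be any positive row.  For $x\in\Sigma$, each coordinate of $vW_x$ is a
convex combination of coordinates of $v$, so the oscillation does not increase.
The pump sends $v$ to $v+\varepsilon\bar v\iota$, where $\bar v$ is the average
coordinate, and this raises the oscillation by at most $\varepsilon$.  By
\eqref{eq:blank}, $\osc(vW_\bot)\leq\varepsilon$.  This proves positivity and
the first inequality.

Let $\cC$ be the set of finite sums $v^0+\sum_jc_j\,\iota W_{w_j}$ with $v^0$
flat, $c_j\geq0$ and $w_j\in\Sigma^*$.  It contains $\1^\top$.  The three
observations above show that it is preserved by each $W_x$, by $W_{\pump}$ and
by $W_\bot$.  Every $v\in\cC$ satisfies $va_l\leq R_l\,vb_l$, by
\eqref{eq:ratio}, \eqref{eq:flat} and $\gamma\varepsilon\leq\delta\leq R_l$.
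\end{proof}

Now fix $n\geq k$ and an atom $A$ of $\cF_{-n+1}^0$ with $\Pp(A)>0$.  It
specifies the letters $z_{-n+1},\ldots,z_0$ and the flags displayed at these
times.  Let $t_1<\cdots<t_r$ be the times of the queries among these letters,
with $z_{t_i}=(l_i,\pm)$.  They cut the remaining letters into possibly empty
words $w_1,\ldots,w_{r+1}$.  Put $v_i=\1^\top W_{w_i}$ and, for $i\leq r$ and
$y\in\{0,1\}$,
\[
  L_i(y)=
  \begin{cases}
    v_ib_{l_i}+y\,v_ia_{l_i}/\gamma,& z_{t_i}=(l_i,+),\\
    \Lambda\,v_i\1-y\,v_ia_{l_i}/\gamma,& z_{t_i}=(l_i,-).
  \end{cases}
\]

\begin{lemma}[Factorization of the posterior]\label{lem:factor}
Given $A$, the state $S_0$ and the pending flags are independent.  Relative to
their unconditional laws, $S_0$ has density proportional to $v_{r+1}$, a
pending flag $F_{t_i}^{l_i}$ has density proportional to $L_i$, and every other
pending flag has density $1$.  Moreover:
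\begin{enumerate}
\item[(a)] If $z_{t_i}=(l_i,-)$, or if $|w_i|\leq k$, then
$\osc L_i\leq\varepsilon$.
\item[(b)] If $z_{t_i}=(l,+)$ and $F_{t_i}^l$ is pending, then
\begin{equation}\label{eq:shift}
  \Pp(F_{t_i}^l=1\mid A)-\gamma
  =(1-\gamma)\frac{v_ia_l}{v_ia_l+v_ib_l}\in[0,g_l].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Each flag created at a time in $[-n+1,0]$ is either specified by $A$ or
pending.  Flags created earlier do not enter the letters under consideration.
The prior is a product measure, so the posterior density of $S_{-n},\ldots,S_0$
and the pending flags is proportional to
\[
  \prod_{t=-n+1}^0e(z_t\mid S_{t-1},S_t,F_t),
\]
with the displayed flags set to their observed values.  The factor of a query
at time $t$ does not involve $S_t$, and it involves just one flag.  The other
factors involve no flag.  Summing over $S_{-n},\ldots,S_{-1}$ therefore gives a
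constant multiple of
\[
  v_{r+1}(S_0)\prod_{i=1}^rL_i(F_{t_i}^{l_i}),
\]
which is the stated factorization.

For a query $(l_i,-)$ we have
$v_ia_{l_i}/\gamma\leq v_i\1/\gamma\leq(\varepsilon/2)\Lambda\,v_i\1$, so
$\osc L_i\leq-\log(1-\varepsilon/2)\leq\varepsilon$.  If $|w_i|\leq k$, then
$v_i$ is flat by Lemma~\ref{lem:words}, since $k\varepsilon<\log2$.  For a
query $(l_i,+)$, \eqref{eq:flat} then gives $\osc L_i\leq\log(1+\varepsilon)$.
This proves (a).  In (b), Bayes' formula gives the posterior probability
$(\gamma v_ib_l+v_ia_l)/(v_ib_l+v_ia_l)$.  This is the identity in
\eqref{eq:shift}, and the bound follows from Lemma~\ref{lem:words} and
\eqref{eq:Rg}.
\end{proof}

A triangle inequality would now give $\phi(m)\leq g_m+O(k\varepsilon)$.  The
following observation removes the error term.

\begin{lemma}[One bit absorbs a small perturbation]\label{lem:absorb}
Let $\nu$ be a probability on a finite set, let $h$ be a probability density
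with respect to $\nu$ with $|h-1|\leq\eta$, and let $0\leq u\leq1-\gamma$.
Then
\[
  \bigl\|\Ber(\gamma+u)\otimes h\nu-\Ber(\gamma)\otimes\nu\bigr\|
  \leq\max\{u,2\eta\}.
\]
\end{lemma}

\begin{proof}
If $u\leq\eta$, use the triangle inequality.  Suppose that $u>\eta$.  Where the
bit equals $1$, the difference of the two measures has $\nu$-density
$u+(\gamma+u)(h-1)\geq0$.  Where it equals $0$, the density is
$-u+(1-\gamma-u)(h-1)\leq0$.  The distance is therefore the mass of the first
part, which is $u$.
\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
For $1\leq m\leq k$ we have $\phi(m;\theta)\leq g_m(\theta)$.
\end{proposition}

\begin{proof}
Conditioning on a union of atoms averages the conditional probabilities.  By
\eqref{eq:exhaust}, it is thus enough to prove
$|\Pp(B\mid A)-\Pp(B)|\leq g_m$ for atoms $A$ as above and $B\in\cF_m^\infty$.
Put
\[
  \Xi=\bigl(S_0,\ (F_t^l)_{t\leq0,\ t+l\geq m}\bigr).
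\]
The future $X_m^\infty$ is a function of $\Xi$ and $(U_t)_{t\geq1}$, and the
latter sequence is independent of $\Xi$ and $A$ jointly.  Hence
$|\Pp(B\mid A)-\Pp(B)|$ is at most the total variation distance between the
conditional and unconditional laws of $\Xi$.  All pending flags are created at
times in $[-k+1,0]$.

\emph{Case 1: there is no query in $[-k+1,0]$.}
By Lemma~\ref{lem:factor}, the two laws of $\Xi$ differ only in the factor
belonging to $S_0$.  Build two futures from the same pending flags and the same
$(U_t)_{t\geq1}$, with $S_0$ drawn from the two respective laws.  Only $Z_1$
uses $S_0$.  By \eqref{eq:blank}, $Z_1$ is blank in both copies with
probability at least $1-2\varepsilon$, and then the futures coincide.  So
$|\Pp(B\mid A)-\Pp(B)|\leq2\varepsilon\leq\delta\leq g_m$.

\emph{Case 2: the first query in $[-k+1,0]$ occurs at time $t_j$.}
Write $l=l_j$ and $F^*=F_{t_j}^l$.  The flags of earlier queries are not
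pending.  There are at most $k-1$ later queries, and $|w_i|<k$ for all $i>j$.
Lemmas~\ref{lem:words} and~\ref{lem:factor}(a) give
$\osc v_{r+1}\leq k\varepsilon$ and $\osc L_i\leq\varepsilon$ for $j<i\leq r$.
The joint conditional density of the coordinates of $\Xi$ other than $F^*$
thus has oscillation at most $(2k-1)\varepsilon$.  Note also that any
probability density $h$ with $\osc h\leq2k\varepsilon=\delta/4$ satisfies
\[
  |h-1|\leq e^{\delta/4}-1\leq\delta/2 .
\]

Suppose that $F^*$ is not a coordinate of $\Xi$, or that $z_{t_j}=(l,-)$.  Then
the entire density of $\Xi$ has oscillation at most $2k\varepsilon$, and the
distance is at most $\delta\leq g_m$.

Otherwise $z_{t_j}=(l,+)$ and $t_j+l\geq m$, so $l\geq m$.  By
Lemma~\ref{lem:factor}, $F^*$ is conditionally independent of the other
coordinates and has law $\Ber(\gamma+u)$ with $0\leq u\leq g_l\leq g_m$.
Lemma~\ref{lem:absorb} with $\eta=\delta/2$ bounds the distance by
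$\max\{u,\delta\}\leq g_m$.
\end{proof}

\section{The lower bound from explicit witnesses}\label{sec:lower}

Each pump letter adds little information, but a witness may contain any number
of them, because $\phi$ places no lower limit on the probability of the
conditioning event.

\begin{proposition}[Lower bound]\label{prop:lower}
For $1\leq m\leq k$ we have $\phi(m;\theta)\geq g_m(\theta)$.
\end{proposition}

\begin{proof}
Fix $w\in\Sigma^*$ with $\iota W_wb_m>0$.  Let $A_j\in\cF_{-\infty}^0$ be the
event that the letters ending at time $0$ consist of $j$ pumps, then $w$, then
the query $(m,+)$.  Let $B=\{F_0^m=1\}$.  This event is determined by $X_m$ and
has probability $\gamma$.

Starting from $\1^\top$, each pump adds a multiple of $\iota$ with coefficient
at least $\varepsilon$.  So $\1^\top W_{\pump}^j=\1^\top+c_j\iota$ with
$c_j\geq j\varepsilon$.  The columns of $W_w$ sum to one, whence
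\[
  v:=\1^\top W_{\pump}^jW_w=\1^\top+c_j\,\iota W_w .
\]
By \eqref{eq:kernel}, $\Pp(A_j\mid F_0^m=y)$ is a positive constant times
$vb_m+y\,va_m/\gamma$.  Thus $\Pp(A_j)>0$, and Bayes' formula gives
\[
  \Pp(B\mid A_j)-\Pp(B)=(1-\gamma)\frac{va_m}{va_m+vb_m}
  \longrightarrow
  (1-\gamma)\frac{\iota W_wa_m}{\iota W_wa_m+\iota W_wb_m}
\]
as $j\to\infty$.  By \eqref{eq:ratio} and \eqref{eq:Rg}, the supremum of the
limit over $w$ is $g_m(\theta)$.
\end{proof}

\section{Completion of the proof}\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the $g_m$ are lower semicomputable, Propositions~\ref{prop:factor},
\ref{prop:upper} and~\ref{prop:lower} provide the rule.  Every step of its
construction is effective.

Conversely, fix a rule.  The probability of a word is a rational polynomial in
$\theta$ that is either identically zero or positive throughout $(0,1)^p$.
Hence $\phi_n(m)$ is the maximum of finitely many explicit rational functions
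of $\theta$, each continuous on $(0,1)^p$.  Whether it exceeds a rational $r$
throughout a rational box $Q$ is a first-order statement about the ordered real
field, and so is decidable by Tarski's theorem.  List the pairs $(Q,r)$ for
which this holds for some $n$.  By continuity and \eqref{eq:exhaust}, this list
shows that $\phi(m;\cdot)$ is lower semicomputable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:values}]
(a) The future of a fair-die factor depends on its past only through
$(U_{-k+1},\ldots,U_0)$, which is uniform on $N^k$ points.  Thus
$\phi(1)\leq1-N^{-k}<1$.  The coefficients are nonincreasing and vanish beyond
$k$, and they are lower semicomputable by \eqref{eq:exhaust}.  Conversely,
apply Theorem~\ref{thm:main} with $p=0$ to the nonzero terms of a given
sequence.  An i.i.d.\ process gives the zero sequence.

(b) For a rational hidden Markov process, $\Phi$ is the supremum of the
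computable rationals $\sum_{m\leq n}\phi_n(m)$.  Given a lower semicomputable
$x>0$, choose an integer $k>x$ and take $g_1=\cdots=g_k=x/k$.

(c) Choose an integer $k\geq2/\epsilon$ and put $\delta=\epsilon/k$.  Given a
Turing machine, list the number $\delta$, and also list $1-\delta$ if the
machine halts.  Use the resulting supremum for every $g_m$.
Theorem~\ref{thm:main} computes a rule with $\Phi=k(1-\delta)\geq1/\epsilon$ if
the machine halts, and with $\Phi=\epsilon$ otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Let $O_j\subset(0,1)$ be the union of the open dyadic intervals of length
$2^{-j}$ on which the $j$th binary digit is $1$.  Effectively enumerate all
pairs $(I_j,y_j)$, where $I_j\subseteq(0,1)$ is a rational open interval and
$y_j\in[1/4,3/4]$ is rational.  The function
\[
  G(\theta,\xi)=\sup\bigl(\{1/4\}\cup
  \{y_j:\ \theta\in I_j,\ \xi\in O_{3j}\}\bigr)
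\]
is lower semicomputable.  Theorem~\ref{thm:main} with $k=1$ and $p=2$ gives a
rule with $\Phi=G$.

(a) Let the digits of $\xi$ in positions $3j-2$ and $3j-1$ be $0$ and $1$, so
that $\xi$ is not dyadic.  Let its digit in position $3j$ be $1$ exactly when
$g\geq y_j$ throughout $I_j$.  Then $G(\cdot,\xi)\leq g$, and lower
semicontinuity gives equality.

(b) Choose integers $1\leq n_1<n_2<\cdots$ such that $r_n\leq4^{-j}$ for all
$n\geq n_j$.  Apply (a) to the lower semicontinuous function
\[
  g=\frac14+\frac12\sum_{j\geq1}2^{-j}\,1_{O_{n_j}} .
\]
Let $n_j\leq n<n_{j+1}$, and let $\theta$ be uniform on a dyadic interval $I$
of length $2^{-n}$.  The digits of $\theta$ beyond position $n$ are independent
fair bits, so $g(\theta)$ is uniform on an interval of length $2^{-j-1}$.  The
sample $X_1^n$ uses $n+1$ tosses of the $\theta$-coin.  Its law is therefore
within $(n+1)2^{-n}$ in total variation of its law at the midpoint of $I$.  A
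sample drawn from the midpoint law is independent of $\theta$, so an estimate
based on it lies within $r_n$ of $g(\theta)$ with probability at most
$2r_n2^{j+1}\leq2^{2-j}$.  Averaging over $I$ bounds the integral by
$(n+1)2^{-n}+2^{2-j}$, which tends to zero.
\end{proof}

\begin{remark}[The parameter itself can be easy to estimate]
Append to each observation a fresh toss of a coin with bias $\theta$.  An
independent i.i.d.\ coordinate does not change $\phi$, and the proof of (b)
only needs $2(n+1)$ in place of $n+1$.  In the enlarged model, $\theta$ is
estimable at rate $n^{-1/2}$ while the conclusion for $\Phi$ persists.
\end{remark}

We return to the question about witnesses raised in the introduction.

\begin{corollary}[No computable cutoff or rate for one fixed process]
\label{cor:rate}
There is a fair-die factor of range $1$ such that the following hold for every
computable sequence of positive rationals $r_n\to0$.
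\begin{enumerate}
\item[(a)] For every computable sequence of rationals $q_n\in(0,1]$, we have
$\phi^{(q_n)}(1)<\phi(1)-r_n$ for infinitely many $n$.
\item[(b)] For every algorithm computing rational-valued estimators $T_n$,
\[
  \liminf_{n\to\infty}\Pp\bigl(\abs{T_n(X_1^n)-\Phi}\leq r_n\bigr)=0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, we can choose the factor so that $\Phi=\phi(1)$ is
not computable.

Suppose that (a) fails.  By Theorem~\ref{thm:windows}, for every sufficiently
large $n$ we can compute an $\ell$ with
$\phi_\ell(1)\leq\Phi\leq\phi_\ell(1)+2r_n$.  Searching for such an $n$ with
$r_n$ small computes $\Phi$, a contradiction.

Suppose that (b) fails.  Then there are $n_0$ and a rational $\epsilon>0$ such
that $\Phi$ belongs to every set
\[
  \Gamma_n=\{x\in\R:\ \Pp(|T_n-x|\leq r_n)\geq\epsilon\},\qquad n\geq n_0 .
\]
Each $\Gamma_n$ is a computable finite union of closed rational intervals.  For
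finitely many distinct points $x$, the events $\{|T_n-x|\leq r_n\}$ are
disjoint when $n$ is large.  So $\bigcap_{n\geq n_0}\Gamma_n$ has at most
$1/\epsilon$ points.  Fix a compact rational interval $I$ that meets this
intersection only in $\Phi$.  The compact sets
$I\cap\Gamma_{n_0}\cap\cdots\cap\Gamma_n$ can be computed and decrease to
$\{\Phi\}$, so their diameters tend to zero.  This again computes $\Phi$.
\end{proof}

When the symbols are labeled by integers, Yao's estimator is a computable
rational-valued function of the sample.  It converges almost surely on this
process, and part (b) applies to it.

\section{Discussion}

For a fully observed finite Markov chain with transition matrix $P$ and
positive stationary law $\pi$, one has $\phi(m)=\max_x\|P^m(x,\cdot)-\pi\|$,
and a conditioning event of length one is optimal.  Our construction shows how
completely this fails once the state is hidden, even when the hidden states are
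independent.  The difficulty has nothing to do with slow mixing, since the
processes in Corollaries~\ref{cor:universal} and~\ref{cor:rate} have
$\phi(2)=0$.

It follows that a quantitative version of Yao's theorem needs an assumption
beyond a finite alphabet, finitely many hidden states, a bounded range of
dependence and polynomial dependence on finitely many parameters.
Theorem~\ref{thm:windows} indicates what to assume for hidden Markov processes:
a bound on $\phi(m)-\phi^{(q)}(m)$ as $q\to0$ yields a bound on the necessary
window length.

Our dice are very large, and we have not tried to minimize the alphabet.  We do
not know whether $\Phi$ is computable for every \emph{binary} fair-die factor
of range $1$.

\appendix
\section{Alphabet size and the \texorpdfstring{$\psi$}{psi}-coefficient}
\label{app}

A standard recoding reduces $\Sigma=\{x_1,\ldots,x_r\}$ to two letters.  It is
applied just after \eqref{eq:ratio}, before the rescaling.  Encode $x_i$ by
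$0^{i-1}1$ and use the states $(s,i)$ with $s\in\cS_0$ and $1\leq i\leq r$.
The only nonzero matrix entries are
\[
  W_0'\bigl((s,i),(s,i+1)\bigr)=1\quad(i<r),\qquad
  W_1'\bigl((s,i),(s',1)\bigr)=W_{x_i}(s,s').
\]
Place $\iota$, $a_l$ and $b_l$ on the states $(s,1)$.  A concatenation of
codewords has the same values as the word that it encodes, and every other word
has value zero in all the series.  So \eqref{eq:ratio} is preserved.  Then
$Z_t$ takes at most $2k+4$ values, and $X_t$ takes at most $(2k+4)2^k$.

Finally, let
\[
  \psi(m)=\sup\abs{\frac{\Pp(A\cap B)}{\Pp(A)\Pp(B)}-1},
\]
the supremum being over $A\in\cF_{-\infty}^0$ and $B\in\cF_m^\infty$ of
positive probability.  Take $k\geq2$ in \eqref{eq:X}.  Then $X_k^\infty$
consists of the flag $F_0^k$ together with a function of $(U_t)_{t\geq1}$, and
that function is independent of the flag and the past jointly.  Consequently
$\phi(k)=\sup_A|\Pp(F_0^k=1\mid A)-\gamma|$.  For the same reason, and because
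$\gamma\leq1/2$,
\[
  \psi(k)=\frac{\phi(k)}\gamma=\frac{g_k}{\gamma}.
\]
With $p=0$ and $g_k$ uncomputable, $\psi(k)$ is uncomputable.

\end{document}
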